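# Exponential Neural Network Rates for the Parametric $p$-Laplace Equation in the Plane without Interior Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error estimates for neural network solvers of the parametric $p$-Laplace equation avoid the curse of dimensionality when the solution is very smooth. For $p\ne2$, this hypothesis can fail even for polynomial data. We show that in two space dimensions, and without interior sources, smoothness of the *data* is enough. We consider the Dirichlet problem on a square, with the exponent in a compact subset of $(1,\infty)$ and a uniformly elliptic material tensor. If the tensor and the boundary values are uniformly analytic, a single ReLU$^2$ network with $\operatorname{polylog}(1/\varepsilon)$ weights maps point values of the data to the solution, with error $\varepsilon$ in $C^1$. For affine parameter dependence, the size is linear in the number of parameters. The proof gives an algorithm that, for rational polynomial data, computes $n$ bits of the solution in polynomial time. Linear model reduction cannot match this: for every $p\neq2$, the boundary values $(x_1-\tau)x_2$ produce a solution family whose Kolmogorov widths obey an algebraic lower bound.

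## 1 Introduction

Fast neural network approximation of parametric elliptic PDEs is usually derived from holomorphic dependence on the parameter, or from small Kolmogorov widths of the solution set; see Cohen & DeVore (2016), Schwab & Zech (2019) and Kutyniok et al. (2022). In these results the network emulates a linear method that is already efficient.

Degenerate equations lie outside this theory. Our starting point is the paper *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs*, cited below as [BCD]; see also Kaltenbach & Zeinhofer (2022). It proves a Céa lemma for the parametric $p$-Laplacian. For a solution in $W^{k,p}$, it deduces an algebraic rate with exponent proportional to $(k-1)/(d_\Omega+d_{\mathcal P})$, where $d_\Omega$ and $d_{\mathcal P}$ are the physical and parametric dimensions. Thus $k$ must grow with the dimension, and [BCD] verifies such regularity only for $p=2$. For $p\ne2$, solutions can be singular at their critical points. These points are unknown in advance and move with the parameter.

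We remove the hypothesis on the solution for the planar Dirichlet problem with zero right-hand side. The contributions are the following:

- For uniformly analytic data, networks approximate the solution operator at a rate $\exp(-c\,\mathrm{size}^{\,c})$. The exponent, the material tensor and the boundary values may all vary.
- For rational polynomial data, an adaptive $hp$-method computes the solution in time polynomial in the input length and the number of correct bits.
- For every $p\ne2$, a family with one affine parameter admits only algebraic rates for approximation from linear spaces.

### 1.1 Main Result and Related Work

Let $Q=(-1,1)^2$ and fix $\Lambda\ge2$. We call $(p,A,G)$ *admissible* if $A\in C^1(\bar Q)$ is a field of symmetric $2\times2$ matrices, $G\in C^2(\bar Q)$, and
$$1+\Lambda^{-1}\le p\le\Lambda,\qquad \Lambda^{-1}I\le A\le\Lambda I,\qquad |G|\le\Lambda .$$
Let $u^*$ be the weak solution of
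$$-\operatorname{div}\big((\nabla u\cdot A\nabla u)^{\frac{p-2}2}A\nabla u\big)=0\ \text{ in }Q,\qquad u=G\ \text{ on }\partial Q. \tag{1}$$

We consider two classes of admissible data. In $\mathcal A$, the functions $A$ and $G$ extend holomorphically to the complex $\Lambda^{-1}$-neighbourhood of $\bar Q$ and are bounded there by $\Lambda$. In $\mathcal C^k$, their $C^k(\bar Q)$-norms are at most $\Lambda$. Networks use the activation $\sigma(t)=\max(t,0)^2$, and their size is the number of non-zero weights.

**Theorem 1.** *There are $C$ and $k_0$, depending only on $\Lambda$, with the following property. Let $\varepsilon\in(0,1/3)$, and consider the class $\mathcal A$ or a class $\mathcal C^k$ with $k\ge k_0$. Then there are a finite set $X\subset\bar Q$ and a network $\Phi$ such that*
$$\big\|\Phi(p,A|_X,G|_X,\cdot)-u^*\big\|_{C^1(\bar Q)}\le\varepsilon$$
*for all data in the class. Moreover:*

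*(i) for $\mathcal A$, we have $|X|\le C\log^2(1/\varepsilon)$ and $\operatorname{size}\Phi\le C\log^C(1/\varepsilon)$;*

*(ii) for $\mathcal C^k$, we have $|X|+\operatorname{size}\Phi\le C_k\,\varepsilon^{-C/k}$, where $C_k$ depends on $k$ and $\Lambda$.*

**Beating the Curse in the Parameter.** Let $(p(\tau),A(\tau,\cdot),G(\tau,\cdot))\in\mathcal A$ for all $\tau\in\mathcal P\subset\mathbb R^{d_{\mathcal P}}$. If the data are affine in $\tau$, one linear layer produces the inputs of $\Phi$. We obtain a network in $(\tau,x)$ of size at most
$$C\,d_{\mathcal P}\log^2(1/\varepsilon)+C\log^C(1/\varepsilon)$$
whose $C^1(\bar Q)$-error is at most $\varepsilon$ for *every* $\tau$. For non-affine dependence, the same $\Phi$ applies to the sampled data.

Varying domains $\Psi_\tau(Q)$ are covered by pulling back. This replaces a tensor $A_0$ by $|\det D\Psi_\tau|^{2/p}D\Psi_\tau^{-1}(A_0\circ\Psi_\tau)D\Psi_\tau^{-\top}$, and the pulled-back data must lie in the class.

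**Computing the Solution.** The network emulates the following algorithm. Unless stated otherwise, "degree" means degree in each variable.

**Theorem 2.** *For fixed $\Lambda$, there is a deterministic algorithm with the following property. Its input consists of $n\in\mathbb N$ and admissible data, where $p$ is rational and $A,G$ are rational polynomials of degree at most $N$. It computes a continuous piecewise polynomial within $2^{-n}$ of $u^*$ in $W^{1,p}(Q)$. Given a rational $x\in\bar Q$, it also computes $u^*(x)$ and $\nabla u^*(x)$ to within $2^{-n}$. The number of bit operations is polynomial in $n$, $N$ and the input length.*

**The Failure of Linear Methods.** Let $u_\tau$ solve (1) with $A=I$ and $G=G_\tau:=(x_1-\tau)x_2$. For $p=2$, these solutions span a two-dimensional space.

**Theorem 3.** *Let $p\in(1,\infty)\setminus\{2\}$. There are $c,\gamma>0$ such that every linear space $Y\subset L^1(Q)$ of dimension $n\geq1$ satisfies*
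$$\int_0^1\operatorname{dist}_{L^1(Q)}(u_\tau,Y)\,\mathrm d\tau\ge c\,n^{-\gamma}.$$
*Moreover, there is $k_1=k_1(p)$ such that $u_\tau\notin C^{k_1}(Q)$ whenever $|\tau|<1$.*

Hence reduced bases, polynomial expansions in $\tau$, and operator networks with a linear decoder need at least $c\,\varepsilon^{-1/\gamma}$ terms on this family. Theorem 1 needs polylogarithmic size.

**Scope.** The exponents $C$ are large and depend on $\Lambda$. We make no claim about training by gradient descent, about $d_\Omega\ge3$, or about non-zero right-hand sides. In the last two cases the gradient can vanish along curves, and our counting argument does not apply.

**Related Work.** The closest operator approximation result is due to Marcati & Schwab (2023), who obtain exponential rates for *linear* elliptic equations with analytic coefficients. Exponential rates for prescribed singularities go back to Guo & Babuška (1986) and, for networks, to Marcati et al. (2023). Marwah et al. (2023) treat non-linear energies that are smooth and uniformly convex. Slow decay of widths, and its remedy by non-linear decoders, are known for transport problems; see Ohlberger & Rave (2016) and Lanthaler et al. (2023).

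For the $p$-Laplacian, Ainsworth & Kay (2000) analyse $hp$-elements under hypotheses on the solution, and Diening & Kreuzer (2008) prove convergence of a lowest-order adaptive method. Hu et al. (2026) and Choi et al. (2026) analyse neural solvers. We know of no earlier exponential rate for (1) with $p\neq2$ that is uniform over such a class of data.

Our tools from planar elliptic theory are classical. Quasiregularity of the gradient is due to Bojarski & Iwaniec (1987) and Manfredi (1988), and Iwaniec & Manfredi (1989) describe the singularity at a single critical point. Counting critical points by the oscillations of the boundary data is an idea of Alessandrini (1987). The new step is to turn such a count into a bound for all nearly degenerate squares at all scales, and to locate these squares from an approximate solution.

**Notation.** Constants $c,C>0$ depend only on $\Lambda$, unless stated otherwise, and may change from line to line. We write $Q_r(z)=Q\cap(z+(-r,r)^2)$, and $\langle g\rangle_\omega$ is the mean of $g$ over $\omega$. We take $N\ge2$, so that constants can be absorbed into $N^C$. For a polynomial $P$ of degree $N$ on an interval $J$, the inequalities of Markov and Nikolskii state that $\|P'\|_\infty\le2N^2|J|^{-1}\|P\|_\infty$ and $\|P\|_\infty\le CN^2\langle|P|\rangle_J$.

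## 2 Proof of the Main Result

We first solve a single problem with polynomial data. We then convert the algorithm into one network for the whole class.

### 2.1 Proof in the Non-Parametric Setting

For $\delta\in[0,1]$, let $u^\delta$ minimize
$$E_\delta(v)=\frac1p\int_Q(\delta^2+\nabla v\cdot A\nabla v)^{p/2}\,\mathrm dx\quad\text{over }G+W_0^{1,p}(Q).$$
Thus $u^0=u^*$. For a competitor $v$, put
$$Z=\nabla v-\nabla u^\delta,\qquad V=\delta+|\nabla u^\delta|,\qquad \mathcal D=(V+|Z|)^{p-2}|Z|^2 .$$
Then
$$c\int_Q\mathcal D\le E_\delta(v)-E_\delta(u^\delta)\le C\int_Q(V+|Z|)^{p-1}|Z|. \tag{2}$$
The lower bound is the natural distance estimate; see Diening & Kreuzer (2008, Lemma 16) and [BCD, Proposition 2]. It follows from Taylor's formula, since the Hessian of the integrand at $\xi$ is at least $c(\delta+|\xi|)^{p-2}I$. The upper bound follows from the mean value theorem. Distinguishing whether $|Z|\le\theta V$, we also have
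$$|Z|\le\theta V+C\theta^{-1}\mathcal D^{1/p}\qquad(0<\theta\le1). \tag{3}$$

**Lemma 4** (Regularity and Stability)**.** *There is $q>2$, depending only on $\Lambda$, such that the following holds for admissible data with $\|A\|_{C^1}+\|G\|_{C^2}\le B$, where $B\ge2$.*

*(i) We have $\|u^\delta\|_{W^{2,q}(Q)}\le B^C$. Hence $\|u^\delta\|_{C^{1,\alpha}(\bar Q)}\le B^C$ with $\alpha=1-2/q$.*

*(ii) For $\delta>0$, we have $|D^2u^\delta|^2\le-C\det D^2u^\delta+B^C|\nabla u^\delta|^2$ almost everywhere.*

*(iii) If $\tilde u$ is the minimizer for a second such set of data $(\tilde p,\tilde A,\tilde G,\tilde\delta)$, then*
$$\|u^\delta-\tilde u\|_{C^1}\le B^C\big(|p-\tilde p|+\|A-\tilde A\|_\infty+\|G-\tilde G\|_{C^1}+|\delta-\tilde\delta|\big)^c .$$

The proof is in Appendix A.1.

For the rest of this subsection, $A$ and $G$ have degree at most $N$, so $B\le N^C$. We fix $\delta>0$ and write $u=u^\delta$. For $z\in\bar Q$ and $r\le1/8$, define
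$$m=\langle\delta+|\nabla u|\rangle_{Q_{4r}(z)},\qquad \xi=\langle\nabla u\rangle_{Q_{4r}(z)},\qquad o=\langle|\nabla u-\xi|\rangle_{Q_{4r}(z)} .$$
The ratio $o/m$ measures the relative oscillation of the gradient. The next lemma is the key point, because its bound does not depend on $r$.

**Lemma 5** (Few Degenerate Squares)**.** *We have*
$$\int_Q\frac{|D^2u|^2}{(\delta+|\nabla u|)^2}\,\mathrm dx\le N^C\log\frac2\delta. \tag{4}$$
*Consequently, for $r\le1/8$ and $\theta\in(0,1)$, at most $N^C\theta^{-2}\log(2/\delta)$ points $z\in r\mathbb Z^2\cap\bar Q$ satisfy $o\ge\theta m$.*

*Proof.* Let $w\in C^\infty(\bar Q)$ satisfy $w=G$ on $\partial Q$ and $|\nabla w|\le N^C$. We claim that $|\deg(\nabla w,Q,y)|\le2N$ for almost every $y\in\mathbb R^2$.

For almost every $y$, the field $\nabla w-y$ has no zero on $\partial Q$, and its tangential component on each side is a non-zero polynomial of degree less than $N$. The zeros of this polynomial cut the side into at most $N$ arcs. On each arc the field stays in a closed half-plane, so its argument changes by at most $\pi$. The total change is at most $4N\pi$, which proves the claim.

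With $\psi(y)=(\delta+|y|)^{-2}$, the degree formula gives
$$\Big|\int_Q\psi(\nabla w)\det D^2w\,\mathrm dx\Big|\le2N\int_{|y|\le N^C}\psi(y)\,\mathrm dy\le N^C\log\frac2\delta .$$
Fejér means of the sine series of $u-G$ converge in $W^{2,q}$, so the same bound holds for $w=u$. Multiplying Lemma 4 (ii) by $\psi(\nabla u)$ and integrating proves (4).

Let $I_z$ be the part of the integral (4) over $R=Q_{4r}(z)$. The planar Sobolev–Poincaré inequality gives
$$\|\nabla u-\xi\|_{L^2(R)}\le C\|D^2u\|_{L^1(R)}\le CI_z^{1/2}\big(m|R|^{1/2}+\|\nabla u-\xi\|_{L^2(R)}\big).$$
If $I_z$ is small, this implies $o\le CI_z^{1/2}m$. Hence $o\ge\theta m$ forces $I_z\ge c\theta^2$. The rectangles $R$ have bounded overlap, and the count follows. $\square$

Write $\|g\|_{z,r}=r^{-1}\|g\|_{L^\infty(Q_r(z))}+\|\nabla g\|_{L^\infty(Q_r(z))}$. Call a polynomial *compatible* if it equals $G$ on every side of $Q$ that contains $z$.

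**Lemma 6** (Local Approximation)**.** *Let $z\in\bar Q$, $r\le1/8$ and $j\ge N$.*

*(i) We have $\delta+|\nabla u|\le N^Cm$ on $Q_{2r}(z)$. Some compatible polynomial $P$ of degree at most $j$ satisfies $\|u-P\|_{z,r}\le N^Cm\,j^{-\alpha}$.*

*(ii) There is $\theta_0=N^{-C}\le1/100$ with the following property. Suppose that $o\le\theta_0m$ and that $z+[-4r,4r]^2$ contains no corner of $Q$. Then $|\nabla u-\xi|\le m/100$ on $Q_{2r}(z)$, and*
$$|\partial^\beta u|\le m\,r\,\beta!\,(N^C/r)^{|\beta|}\quad\text{on }Q_r(z)\text{ for }|\beta|\ge1. \tag{5}$$
*Moreover, some compatible polynomial $P$ of degree at most $j$ satisfies $\|u-P\|_{z,r}\le N^Cm\exp(-jN^{-C})$.*

The proof is in Appendix A.2.

The algorithm does not know $u$, and an approximation reveals $o/m$ only where $m$ exceeds the local error. This turns out to suffice. Where $m$ is comparable to the error or smaller, the algebraic estimate (i) already reduces the error by any prescribed polynomial factor.

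**Proposition 7** (Halving the Energy Error)**.** *Let the data be rational, $\delta=2^{-n}$ and $L=N+n$. Let $v$ be a continuous rational piecewise polynomial on a partition of $Q$ into dyadic squares, with $v=G$ on $\partial Q$. Suppose that $E_\delta(v)-E_\delta(u)\le e$, where $e\in[2^{-n},N^C]$ is a given power of two.*

*Then a function $v^+$ of the same kind with $E_\delta(v^+)-E_\delta(u)\le e/2$ can be computed in time polynomial in $L$ and the input length. Its description length is bounded by a polynomial in $L$ and the length of the data, independently of $v$.*

*Proof.* **Step 1: the mesh.** Fix $\theta=N^{-C}$ sufficiently small, with $20\theta\le\theta_0$. Put $\mu_r=(e/r^2)^{1/p}$, and let $m_v,\xi_v,o_v$ be the analogues of $m,\xi,o$ for $v$.

The vector $\xi_v$ can be computed exactly. The numbers $m_v,o_v,\mu_r$ can be computed in polynomial time with relative error at most $1/100$. For the first two, apply the midpoint rule on each polynomial piece and use the inequalities of Markov and Nikolskii. Using the computed values, call a grid point $z\in r\mathbb Z^2\cap\bar Q$

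- *small* if $m_v\le\theta^{-3}\mu_r$;
- *flat* if it is not small, $o_v\le10\theta m_v$, and $z+[-4r,4r]^2$ contains no corner;
- *marked* otherwise.

Initially, all dyadic squares of side $1/8$ are active. An active square of side $r$ is split into four active squares if one of its vertices is marked at scale $r$. Otherwise it becomes a *cell*.

By (2), (3) and Jensen's inequality,
$$d:=\langle|\nabla v-\nabla u|\rangle_{Q_{4r}(z)}\le\theta m+C\theta^{-1}\mu_r .$$
Also $|m_v-m|\le d$, $|\xi_v-\xi|\le d$ and $|o_v-o|\le2d$. For small $\theta$, we deduce
$$\begin{aligned}
z\text{ small}&\ \Longrightarrow\ m\le2\theta^{-3}\mu_r,\\
z\text{ not small}&\ \Longrightarrow\ m\ge\tfrac12\theta^{-3}\mu_r\ \text{ and }\ d\le2\theta m,\\
z\text{ flat}&\ \Longrightarrow\ o\le20\theta m,\\
z\text{ marked, away from the corners}&\ \Longrightarrow\ o\ge\theta m .
\end{aligned} \tag{6}$$
Since $m\le N^C$, the second line shows that refinement stops after $CL$ levels. By Lemma 5 and the last line, each level has at most $L^C$ marked points. Hence there are at most $L^C$ cells.

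**Step 2: a good competitor.** We use a partition of unity, in the manner of Melenk & Babuška (1996). Let $\varphi_{z,r}$ be the bilinear hat functions at the vertices of the active squares of side $r$. Define
$$\omega_{1/8}=1,\qquad \omega_{r/2}=\omega_r\sum_{z\text{ marked}}\varphi_{z,r},\qquad \chi_{z,r}=\omega_r\varphi_{z,r}\quad(z\text{ unmarked}).$$
By induction, $\omega_r$ is supported in the active squares of side $r$. Hence the $\chi_{z,r}$ sum to one by telescoping. They satisfy $|\nabla\chi_{z,r}|\le C/r$. On a cell of side $r$, only scales $r'\ge r$ contribute. There are at most $CL$ contributions, each a polynomial of degree at most $CL$.

Let $P_{z,r}$ be the polynomial of Lemma 6 (i) for small $z$, and that of Lemma 6 (ii) for flat $z$. Then $w=\sum\chi_{z,r}P_{z,r}$ is continuous and equals $G$ on $\partial Q$. On each cell it has degree at most $j'=j+CL$.

By (6) and Lemma 6 (i), there is $\Gamma=N^C$ such that $\delta+|\nabla u|\le\Gamma\mu_{r'}$ on $Q_{r'}(z)$ whenever $z$ is small at scale $r'$. Note that $2^{-n}\le\mu_{r'}\le\mu_r$ for $r'\ge r$. Given $\eta=L^{-C}$, we can therefore choose $j$ polynomial in $L$ such that, at each point of a cell of side $r$, either
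$$|\nabla(w-u)|\le\eta2^{-n},\qquad\text{or}\qquad|\nabla(w-u)|\le\eta\mu_r\ \text{ and }\ \delta+|\nabla u|\le\Gamma\mu_r. \tag{7}$$
The first case applies where no small vertex contributes.

We have $r^2\mu_r^p=e$ and $2^{-n}\le e$. Each cell thus contributes at most $N^C\eta e$ to the right-hand side of (2). The mesh does not depend on $j$, so we can choose $\eta$ with
$$E_\delta(w)\le E_\delta(u)+e/8. \tag{8}$$

**Step 3: a polytope containing $w$.** On each cell $S$, fix a vertex $z_S$ and an equispaced grid with $8j'^2+1$ points per direction. By Markov's inequality, the supremum norm on $S$ of a polynomial of degree $j'$ is at most twice its maximum modulus on this grid.

Let $\mathcal K$ consist of the continuous functions $y$ that equal $G$ on $\partial Q$, have degree at most $j'$ on each cell, and obey the following constraints on the grid of each cell $S$ of side $r$:

- If $z_S$ is small, both components of $\nabla y$ have modulus at most $2\Gamma\mu_r$.
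- If $z_S$ is flat, both components of $\nabla y-\xi_v$ have modulus at most $m_v/20$.

Here the computed values of $\mu_r,\xi_v,m_v$ at $z_S$ are rounded to multiples of $\delta/1000$. Thus $\mathcal K$ is a bounded rational polytope, and its description length is polynomial independently of $v$.

In the small case, $w$ satisfies the constraint by (7). In the flat case, (6), (7) and Lemma 6 (ii) give $|\nabla w-\xi_v|\le m/30$, including the rounding. Hence $w\in\mathcal K$.

Every $y\in\mathcal K$ satisfies $\delta+|\nabla y|\le C\Gamma\mu_r$ on $S$ in the small case. In the flat case it satisfies $m/2\le\delta+|\nabla y|\le2m$ on $S$, because $m-o\le\delta+|\xi|\le m$.

**Step 4: quadrature and minimization.** For $y\in\mathcal K$, the function $T=\delta^2+\nabla y\cdot A\nabla y$ has degree at most $2j'+N$ on $S$. Its values lie in $[cm^2,Cm^2]$ in the flat case and in $[0,C\Gamma^2\mu_r^2]$ in the small case. On these intervals, polynomials of degree $l$ approximate $t^{p/2}$ with errors $Cm^p\exp(-cl)$ and $C(\Gamma\mu_r)^pl^{-1/2}$, respectively.

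Define $J(y)$ by applying to $E_\delta(y)$, on each cell, a tensor Gauss rule that is exact for degree $l(2j'+N)$. Its weights are positive. A suitable $l\le L^C$ therefore gives
$$|J-E_\delta|\le e/8\quad\text{on }\mathcal K. \tag{9}$$

The function $J$ is convex on the whole coefficient space and can be evaluated in time polynomial in the required number of bits. The ellipsoid method minimizes such a function over a bounded rational polytope to accuracy $e/8$ in polynomial time (Grötschel et al., 1988, Section 4.3). To obtain an exactly feasible point, work in the affine hull, find an interior ball by linear programming, and move the weak minimizer slightly towards its centre. Call the result $v^+$. By (8) and (9),
$$E_\delta(v^+)\le J(w)+e/4\le E_\delta(u)+e/2.\qquad\square$$

*Proof of Theorem 2.* Start with $v=G$, whose energy error is at most $N^C$. After $CL$ applications of Proposition 7, the energy error is at most $2^{-n}$. Description lengths do not accumulate, so the total time is polynomial. By (2), (3) and Lemma 4,
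$$\|v-u^*\|_{W^{1,p}}\le N^C2^{-cn}.$$
The means of $v$ and $\nabla v$ over $Q_h(x)$ are exactly computable for dyadic $h$. They differ from $u^*(x)$ and $\nabla u^*(x)$ by at most $N^C(h^\alpha+h^{-2}2^{-cn})$. Choose $h$ comparable to $2^{-cn/4}$, and run the procedure with $C(n+\log N)$ in place of $n$. $\square$

### 2.2 Proof in the Parametric Setting

*Proof of Theorem 1.* **Step 1: a Boolean circuit.** Let $h=2^{-n}$, and let $X$ be the tensor Chebyshev grid with $(N+1)^2$ points. The $C^2$-error of interpolating $A$ and $G$ on $X$ is at most $C\exp(-cN)$ in the class $\mathcal A$. It is at most $C_kN^{5-k}$ in $\mathcal C^k$. For any fixed $C'$, we can make it at most $h^{C'}$ by taking
$$N\le Cn\quad\text{for }\mathcal A,\qquad N\le C_kh^{-C/k}\quad\text{for }\mathcal C^k,\ k\ge10. \tag{10}$$

Suppose we are given $p,A|_X,G|_X$ to $n'=C(n+\log N)$ bits, and $x$ to within $Ch$. In polynomial time, we compute rational polynomial data close to the interpolants and a rational point $x'\in\bar Q$ with $|x-x'|\le Ch$. For small $h$, these data are admissible with $2\Lambda$ in place of $\Lambda$, and their $C^2$-norms are at most $C$. Theorem 2 and Lemma 4 (iii) then give $u^*(x')$ and $\nabla u^*(x')$ to within $h^2$, provided $C'$ is large. These numbers define an affine function $\ell$ with
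$$|\ell(x)-u^*(x)|\le Ch^{1+\alpha},\qquad|\nabla\ell-\nabla u^*(x)|\le Ch^\alpha. \tag{11}$$

A Boolean circuit of size $(N+n)^C$ computes the coefficients of $\ell$. The identity $t^2=\sigma(t)+\sigma(-t)$ lets networks multiply and copy numbers exactly. Hence they evaluate Boolean circuits with polynomial overhead.

**Step 2: reading the bits.** Rounding is discontinuous, so we blend several shifted roundings. A related use of shifts appears in Lu et al. (2021).

There are $\nu\le CN^2$ scalar inputs $t_i$, which we rescale into $[1/4,1/2]$. Let $n_i=n$ for the coordinates of $x$, and $n_i=n'$ otherwise. Put $h_i=2^{-n_i}$ and $g_i=h_i/(4\nu+4)$. The $C^1$ function
$$H(t)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1)$$
is monotone, vanishes for $t\le0$, and equals one for $t\ge1$. For an input $t$, set $y_0=0$ and
$$s_l=\frac{t-y_{l-1}-2^{-l}}{g_i},\qquad y_l=y_{l-1}+2^{-l}H(s_l),\qquad \kappa_i(t)=\prod_{l=1}^{n_i}\big(H(s_l-1)+H(-s_l-1)\big).$$
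If $\kappa_i(t)>0$, all $|s_l|$ exceed one. The values $H(s_l)$ are then the exact bits of $t$ and are locally constant. If $\operatorname{dist}(t,h_i\mathbb Z)\ge2g_i$, then $\kappa_i(t)=1$. Since $\kappa_i$ is non-negative and $C^1$, its derivative vanishes at its zeros. Hence $|\kappa_i'|\le Cn_i/g_i$ everywhere.

For $a=0,\dots,\nu$, define
$$c_a=\prod_i\kappa_i\Big(t_i+\frac{a\,h_i}{\nu+1}\Big),\qquad\pi_a=c_a\prod_{b<a}(1-c_b).$$
For each $i$, at most one shift has distance less than $2g_i$ from $h_i\mathbb Z$. So some $c_a$ equals one, and $\sum_a\pi_a=1$. Also $|\nabla_x\pi_a|\le C\nu^2n/h$.

**Step 3: the network.** Let $\ell_a$ be the output of Step 1 on the bits of the $a$-th shift, and put $\Phi=\sum_a\pi_a\ell_a(x)$. Where $\pi_a>0$, the coefficients of $\ell_a$ are locally constant and (11) holds. Where $\pi_a=0$, also $\nabla\pi_a=0$. Therefore
$$\|\Phi-u^*\|_{C^1(\bar Q)}\le C\nu^3n\,h^\alpha,\qquad\operatorname{size}\Phi\le(N+n)^C .$$
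By (10), the error is at most $Ch^{\alpha/2}$ for $\mathcal A$. It is at most $C_kh^{\alpha/2}$ for $\mathcal C^k$ if $k\ge k_0$. Choosing $h$ to make the error at most $\varepsilon$ gives both size bounds. $\square$

## 3 An Example with a Moving Singularity

Here constants depend on $p\neq2$. We use three known facts about planar $p$-harmonic functions $u$.

- **(a)** On compact subsets, the $C^{1,\alpha}$-norm of $u$ is bounded by a constant times its $L^2$-norm on the domain.
- **(b)** The function $F=\partial_1u-i\partial_2u$ is $K$-quasiregular, with $K=K(p)\geq1$ (Bojarski & Iwaniec, 1987; Manfredi, 1988). Thus $F$ is a holomorphic function composed with an orientation-preserving homeomorphism whose inverse is locally $1/K$-Hölder.
- **(c)** If $u$ is real analytic and non-constant, it has no critical point (Lewis, 1980).

*Proof of Theorem 3.* **Step 1: the critical point moves.** For $|\tau|\ne1$, the tangential derivative of $G_\tau$ has no zero on any side. On $\partial Q$, the function $F_\tau$ is therefore homotopic through non-vanishing functions to $-i(x_1+ix_2-\tau)$. By (b), it has exactly one zero $z(\tau)$, which is simple, if $|\tau|<1$. It has no zero if $|\tau|>1$. In the first case,
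$$|\nabla u_\tau(x)|\ge c_\tau|x-z(\tau)|^K\quad\text{on }\bar Q,\text{ for some }c_\tau>0. \tag{12}$$

By Lemma 4 (iii), $z$ is continuous on $[0,1)$, and $z(0)=0$ by symmetry. An interior zero of $F_1$ would have positive local degree and would persist for $\tau>1$. Hence $z(\tau)$ approaches $\partial Q$ as $\tau\uparrow1$.

For every $t\in[0,1/2]$, choose $\tau(t)\in[0,1)$ with $|z(\tau(t))|_\infty=t$. For some $c_0>0$, the set $\{t:c_{\tau(t)}\ge c_0\}$ has positive outer measure. For each $n$, we can thus select solutions $u_0,\dots,u_n$ from the family that satisfy (12) with constant $c_0$, and whose critical points $z_i\in[-1/2,1/2]^2$ are $c/n$-separated.

**Step 2: the critical point is singular.** Let $\mathbb P_k$ denote the polynomials of total degree at most $k$. If $u$ is $p$-harmonic on a square $S$ centred at a critical point $z$, then
$$\operatorname{dist}_{L^2(S)}(u,\mathbb P_k)\ge c_k\|u-u(z)\|_{L^2(S)}. \tag{13}$$
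Otherwise, rescale a sequence of counterexamples to have $S=Q$, $u(0)=0$ and unit norm. By (a), a subsequence converges in $L^2$ and in $C^1_{\mathrm{loc}}$ to a non-constant $p$-harmonic polynomial with a critical point. This contradicts (c).

By (a), (12) and (13), for $h\le1/2$,
$$\operatorname{dist}_{L^2(Q_h(z_i))}(u_i,\mathbb P_k)\ge c_kh^{K+2}. \tag{14}$$
The same bound holds for every $u_\tau$ with $|\tau|<1$ and small $h$, with a constant depending on $\tau$. Taylor's theorem then excludes $u_\tau\in C^{k+1}(Q)$ for $k>K$.

**Step 3: an almost biorthogonal system.** Fix an integer $k\ge2K+2$. Put $r=c_1n^{-K/\alpha}$ and $h=r^2$, with $c_1$ small.

For $j\ne i$, we have $|\nabla u_j(z_i)|\ge cn^{-K}$. By Lemma 4, the hypothesis of Lemma 6 (ii) therefore holds at $(z_i,r)$ for the regularizations of $u_j$ with small $\delta$. Taylor's theorem and (5), followed by $\delta\to0$, give
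$$\operatorname{dist}_{L^2(Q_h(z_i))}(u_j,\mathbb P_k)\le Ch(h/r)^{k+1}. \tag{15}$$

Let $e_i$ be $u_i$ minus its orthogonal projection onto $\mathbb P_k$ in $L^2(Q_h(z_i))$. Set $\psi_i=e_i/\|e_i\|_2^2$, extended by zero. For small $c_1$, (14) and (15) yield
$$\int\psi_iu_i=1,\qquad\Big|\int\psi_iu_j\Big|\le Cr\le\frac1{4(n+1)}\quad(j\ne i),\qquad\|\psi_i\|_\infty\le Cn^C .$$

Suppose each $u_j$ had an approximation $y_j\in Y$ with $L^1$-error less than $(4(n+1)\max_i\|\psi_i\|_\infty)^{-1}$. Then the $(n+1)\times(n+1)$ matrix $(\int\psi_iy_j)$ would be strictly diagonally dominant. This is impossible, since its rank is at most $n$.

Hence $\operatorname{dist}_{L^1}(u_\tau,Y)\ge cn^{-C}$ for some $\tau\in[0,1]$. The comparison principle gives $\|u_\tau-u_{\tau'}\|_\infty\le|\tau-\tau'|$. Half of this lower bound therefore persists on an interval of length $cn^{-C}$, and integration completes the proof. $\square$

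## A Proofs

### A.1 Proof of Lemma 4

We need a classical estimate of Cordes type; see Campanato (1967). For a rectangle $R$, write $\mathcal X(R)=W^{2,q}(R)\cap W_0^{1,q}(R)$.

**Lemma 8.** *There is $q>2$ with the following property. Let $R$ be an axis-parallel rectangle of aspect ratio at most two. Let $a$ be measurable and symmetric, with $\Lambda^{-2}I\le a\le\Lambda^2I$. Then $a:D^2$ maps $\mathcal X(R)$ bijectively onto $L^q(R)$, and $\|D^2v\|_q\le C\|a:D^2v\|_q$. Moreover, every symmetric matrix $M$ satisfies $|M|^2\le-C\det M+C'|a:M|^2$.*

*Proof.* Put $M^\circ=(M_{11}-M_{22},2M_{12})$. Then
$$\frac{2\,a:M}{\operatorname{tr}a}=\operatorname{tr}M+\frac{a^\circ}{\operatorname{tr}a}\cdot M^\circ,\qquad\frac{|a^\circ|}{\operatorname{tr}a}\le\lambda<1,$$
where $\lambda$ depends only on $\Lambda$. The matrix inequality follows from this and the identities $-4\det M=|M^\circ|^2-(\operatorname{tr}M)^2$ and $2|M|^2=|M^\circ|^2+(\operatorname{tr}M)^2$.

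By odd periodic reflection, the map $\Delta v\mapsto(D^2v)^\circ$ is an isometry in $L^2$ and is bounded in $L^4$. By the Riesz–Thorin theorem, its $L^q$-norm is below $2/(1+\lambda)$ for $q$ close to two. A Neumann series gives the remaining claims. $\square$

*Proof of Lemma 4.* **ad (i) and (ii).** For $\delta>0$, the Euler–Lagrange equation in non-divergence form is
$$a(x,\nabla u):D^2u+b(x,\nabla u)=0, \tag{16}$$
where, with $T=\delta^2+\xi\cdot A\xi$,
$$a=A+(p-2)\frac{A\xi\otimes A\xi}{T},\qquad b=(\operatorname{div}A)\cdot\xi+\frac{p-2}{2T}\sum_i(A\xi)_i\;\xi\cdot(\partial_iA)\xi .$$
We have $\Lambda^{-2}I\le a\le\Lambda^2I$ and $|b|\le CB|\xi|$.

For $w\in C^1(\bar Q)$, let $\mathcal Tw\in G+\mathcal X(Q)$ solve (16) with $a$ and $b$ evaluated at $\nabla w$. By Lemma 8, $\mathcal T$ is continuous and compact on $C^1(\bar Q)$.

If $u=t\mathcal Tu$ with $t\in[0,1]$, then $u$ solves a homogeneous linear elliptic equation with bounded drift. Aleksandrov's maximum principle gives $|u|\le\Lambda$ (Gilbarg & Trudinger, 2001, Theorem 9.1). Lemma 8 and interpolation yield
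$$\|u\|_{W^{2,q}}\le CB(1+\|\nabla u\|_q)\le\tfrac12\|u\|_{W^{2,q}}+CB^2 .$$
Schaefer's theorem provides a fixed point. It is a weak solution, hence equals $u^\delta$. Letting $\delta\to0$ proves (i) for $\delta=0$ as well. Part (ii) follows from (16) and the matrix inequality.

**ad (iii).** Let $\Delta$ be the sum of the differences of the data. We may assume $0<\Delta\le1$. For gradients bounded by $B^C$, the integrand is $B^C$-Lipschitz in $(p,A,\delta,\xi)$. Comparing both minimizers after correcting their boundary values gives
$$E_\delta(\tilde u+G-\tilde G)\le\tilde E(\tilde u)+B^C\Delta\le\tilde E(u^\delta+\tilde G-G)+B^C\Delta\le E_\delta(u^\delta)+B^C\Delta .$$
By (2) and (3) with $\theta=\Delta^{1/(2p)}$, we get $\|\nabla(u^\delta-\tilde u)\|_1\le B^C\Delta^c$. The claim follows from (i), the boundary values, and the interpolation inequality
$$\|g\|_\infty\le C\|g\|_{C^\alpha}^{2/(2+\alpha)}\|g\|_1^{\alpha/(2+\alpha)}. \tag{17}$$
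$\square$

### A.2 Proof of Lemma 6

**ad (i).** We first prove
$$\|\nabla u\|_{L^\infty(Q_{2r}(z))}+r^\alpha[\nabla u]_{C^\alpha(Q_{2r}(z))}+r^\alpha\|D^2u\|_{L^q(Q_{2r}(z))}\le N^Cm. \tag{18}$$
Rescale to $r=1$, preserving gradients, and let $R_s$ be the rescaled $Q_{sr}(z)$. After subtracting a constant, $\|u\|_{W^{1,1}(R_4)}\le Cm$.

At most two sides of $R_4$ lie on the outer boundary, and two such sides are adjacent. On each of them, the trace of $u$ is a polynomial of degree at most $N$ with $L^1$-norm at most $Cm$. Its $C^2$-norm is thus at most $N^Cm$. Let $G_0$ be the sum of these traces, each extended constantly in the normal direction, minus the corner value if there are two. Then $v=u-G_0$ vanishes on these sides.

For $2\le s<t\le4$, apply Lemma 8 to $v$ times a cutoff between $R_s$ and $R_t$. By (16) and the Gagliardo–Nirenberg inequality,
$$\|v\|_{W^{2,q}(R_s)}\le\frac{N^C}{(t-s)^2}\big(\|v\|_{W^{1,q}(R_t)}+m\big)\le\frac12\|v\|_{W^{2,q}(R_t)}+\frac{N^Cm}{(t-s)^C}.$$
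The standard iteration over radii absorbs the first term. Morrey's embedding then gives (18).

Jackson's theorem for simultaneous approximation now gives $P$ with $\|u-P\|_{z,r}\le N^Cmj^{-\alpha}$. If $z$ lies on a side, subtract from $P$ the trace of $P-G$ on that side, extended constantly in the normal direction. This at most doubles the error. At a corner, do this for both sides in turn; the second correction preserves the first. The result is compatible.

**ad (ii).** By (17) and (18), a suitable $\theta_0=N^{-C}$ gives $|\nabla u-\xi|\le m/100$ on $Q_{2r}(z)$. Hence $m/2\le\delta+|\nabla u|\le2m$ there. The square $z+[-4r,4r]^2$ meets at most one side of $Q$, which we may take to be the bottom.

*Rescaling.* Fix $x^0\in Q_r(z)$ and a small constant $s>0$. Put $\rho=rN^{-C_1}$ and $h=\min\{1,(x_2^0+1)/\rho\}$. On $D=(-1,1)\times(-h,1)$, define
$$w(y)=\frac{u(x^0+\rho y)-u(x^0)-\rho\nabla u(x^0)\cdot y}{\rho m}.$$
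By (16), $w$ solves an equation $\tilde a(y,\nabla w):D^2w+\tilde b(y,\nabla w)=0$. The matrix $a^0=\tilde a(0,0)$ is real and satisfies the bounds of Lemma 8. If $C_1$ is large in terms of $s$ and $\Lambda$, the following statements hold.

1. We have $\|w\|_{W^{2,q}(D)}\le s^2$, by (18).
2. The coefficients $\tilde a(y,\eta)$ and $\tilde b(y,\eta)$ are holomorphic for $|y_i|<2$ and $|\eta_i|<c$, where $c$ is independent of $s$. There, $|\tilde a-a^0|\le C(s^2+|\eta|)$ and $|\tilde b|\le Cs^2$. Indeed, $|\partial^\beta A|\le CN^{2|\beta|}$ on $Q$, and the rescaled denominator $T/m^2$ is comparable to one at the origin.
3. If $h<1$, the polynomial $g=w(\cdot,-h)$ is bounded by $Cs^2$ on the complex disc of radius two. To see this, apply Markov's inequality repeatedly to the bound $|\partial_1G|\le2m$ on the bottom of $Q_{2r}(z)$. If $h=1$, set $g=0$.

*Tangential analyticity.* We use the parameter trick of Angenent (1990). Fix $\zeta\in C_c^\infty((-1,1)^2)$ equal to one near the origin, and put $\Psi_t(y)=y+t\zeta(y)e_1$. For real $|t|<s$, this is a diffeomorphism of $\bar D$. The function $w_t=w\circ\Psi_t$ has the boundary values of $w+g_t$, where $g_t(y)=g(y_1+t\zeta(y))-g(y_1)$.

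With $J_t=(D\Psi_t)^{-\top}$, the chain rule gives $a^0:D^2w_t=\mathcal R(t,w_t)$, where
$$\mathcal R(t,v)=a^0:D^2v-\tilde a(\Psi_t,J_t\nabla v):J_t\nabla(J_t\nabla v)-\tilde b(\Psi_t,J_t\nabla v).$$
Since $W^{2,q}(D)$ embeds into $C^1(\bar D)$, the map $\mathcal R$ is holomorphic with values in $L^q$ for complex $|t|<s$ and $\|v\|_{W^{2,q}}<2s$. Its norm there is at most $Cs^2$.

Let $\mathcal S:L^q(D)\to\mathcal X(D)$ be the inverse of $a^0:D^2$. The map
$$v\longmapsto w+g_t+\mathcal S\big(\mathcal R(t,v)-a^0:D^2(w+g_t)\big)$$
is holomorphic and bounded by $Cs^2$ on the same set. For small $s$, Cauchy's estimate makes it a contraction of the closed ball of radius $s$. Its fixed point $v_t$ is holomorphic in $t$ and has norm at most $Cs^2$. For real $t$, uniqueness gives $v_t=w_t$. Evaluating $v_t$ and $\nabla v_t$ at the origin shows that $w(t,0)$ and $\nabla w(t,0)$ extend holomorphically to $|t|<s$, with bound $Cs^2$.

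*All derivatives.* The coefficient $\tilde a_{22}$ is bounded away from zero near the origin. The Cauchy–Kovalevskaya theorem thus gives a holomorphic solution with these Cauchy data on $\{y_2=0\}$. By the majorant proof of that theorem, it is bounded by $C$ on a polydisc of radius $c$.

The function $w$ is itself real analytic near the interior point $0$, by Schauder theory and interior analytic regularity for elliptic equations (Morrey, 1958). Uniqueness of the formal power series solution identifies the two functions. Hence $|\partial^\beta w(0)|\le C^{|\beta|+1}\beta!$, and scaling back proves (5).

By (5), the function $u-u(z)$ extends holomorphically to a complex neighbourhood of $\overline{Q_r(z)}$ of width $rN^{-C}$, with bound $N^Cmr$. Truncating its Chebyshev series gives the exponential estimate. The boundary correction is the same as in (i). $\square$
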